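# OFF-POLICY ALLOCATION BELOW THE IDENTIFICATION FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the confidence level affects the accuracy attainable in off-policy allocation with a shared linear reward model and a fixed logger. The minimax regret over models that the logs cannot distinguish is called the identification floor. It is known to be the exact limit when the failure probability $\delta$ is below $1/h$, where $h-1$ bounds the dimension of the comparisons between feasible assignments. We determine how far this result extends. Uniformly over $h\ge2$ and $0<\delta<1/2$, the largest possible ratio of the floor to the best accuracy attainable with unlimited logs is
$$2-h^{-\delta}+O(\delta\log(1/\delta)).$$
This ratio exceeds one exactly when $\delta\ge1/h$, stays below three for $\delta<1/2$, and is infinite for $\delta\ge1/2$. The floor therefore remains asymptotically exact when $\delta\log h\to0$. At any fixed $\delta$, however, a randomized learner attains nearly half the floor on certain high-dimensional instances whose floors are small relative to the reward range. We also obtain a finite-sample lower bound that does not depend on the witness size, at the price of a factor $5/2$ in accuracy and for $\delta<1/3$.

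## 1 INTRODUCTION

Logs that omit some context–action pairs can leave several reward models indistinguishable at every sample size. Anonymous (2027) measures the resulting loss in capacity-constrained allocation by the minimax regret over such models. That paper proves that this floor is the exact infinite-data threshold for PAC learning, provided that $\delta<1/h$. Here $h$ is one plus the dimension of the allocation comparisons. At $\delta=0.05$, the condition already excludes problems with nineteen comparison directions.

The restriction comes from Helly's theorem. Below the floor, every output fails at one of at most $h$ witness models, so some model fails with probability at least $1/h$. A learner with a larger failure budget can abandon a random subset of the witnesses. Averaging its outputs bounds the gain by $\delta$ times the reward range, but this says nothing when the floor is smaller than that amount. We therefore ask: *how much of the identification floor survives at a confidence level chosen independently of the dimension?*

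We show that about half of it always survives when $\delta$ is small, and that no more can be guaranteed. The answer depends on convexity. A learner must succeed on averages of witnesses as well as on the witnesses themselves, and these averages expose the abandoned models. The learner can respond by randomizing the *number* of actions in its lottery across many scales, since any fixed model exposes only a few of them. *Randomizing over lotteries can beat the best single lottery, by a factor governed by $\delta\log h$.*

Both directions reduce to the probability that a random walk stays nonpositive. Sparre Andersen's identity evaluates this probability and produces the same exponent on each side. Our contributions are as follows.

- **Information limits beyond the Helly cutoff.** For every $\delta<1/2$, attainable accuracy is at least the floor divided by $(2-\delta)/(1-\delta)$, in every dimension. A finer bound has leading factor $2-h^{-\delta}$ (Theorems 3 and 4).
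- **A finite-sample bound for large witnesses.** We remove the witness size from the information lower bound when the robust loss exceeds $5/2$ times the target and $\delta<1/3$ (Corollary 5).
- **Matching instances.** An explicit family attains $2-h^{-\delta}$ up to $O(\delta\log(1/\delta))$. It also shows that the cutoff $1/h$ for exact equality cannot be raised (Theorems 6 and 7).

## 2 RELATED WORK

**Partial identification and randomized decisions.** Lotteries reduce worst-case regret in treatment choice (Manski, 2007; Yata, 2021) and combinatorial optimization (Mastin et al., 2015). Delage et al. (2019) study when randomization helps under more general risk criteria. The closest work is Anonymous (2027), whose model we use. Its threshold theorem requires $\delta<1/h$, and its lower bounds for a witness of size $k$ require $\delta<1/k$. We treat larger failure probabilities.

**High-probability lower bounds.** Quantile criteria appear in statistical decision theory (Manski & Tetenov, 2023) and minimax estimation (Ma et al., 2024). Chen et al. (2024) derive lower bounds from a quantile form of the decision-estimation coefficient. Corollary 5 uses the same change of measure as that work and Anonymous (2027). The new step is a multiplicative comparison between the quantile value and the robust value. For metric losses the triangle inequality supplies such a comparison, but regret has no triangle inequality. To our knowledge, no dimension-free comparison was available for regret.

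**Approximate affinity and fluctuation theory.** If every pair of models shares a good allocation, the optimal value is approximately affine on segments. Stability estimates of this type (Hyers & Ulam, 1952) generally lose a logarithm of the dimension (Laczkovich, 1999). Our dimension-free argument is closer in spirit to Nikishin (1970), who derives uniform estimates from bounds in probability. The random-walk tools are classical (Lindley, 1952; Sparre Andersen, 1954; Feller, 1971). The inequality behind Lemma 10 combines Sparre Andersen's identity with a bound of ballot-theorem type (Takács, 1967).

## 3 PROBLEM FORMULATION

Write $[k]:=\{1,\dots,k\}$ and let $\mathcal S_k$ be the probability simplex in $\mathbb R^k$. Logarithms are natural, and $x^\pm:=\max\{\pm x,0\}$. We recall the model of Anonymous (2027) and keep its measurability conventions.

**Logs and rewards.** Available context–action pairs have known bounded features $\phi(x,a)$ spanning $\mathbb R^d$. The parameter set is
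$$\Theta:=\{\theta:0\le\phi(x,a)^\top\theta\le B\ \text{ for every available }(x,a)\}.$$
The log contains $n$ iid records $(X,A,Y)$ with $(X,A)\sim\lambda$, $Y\in[0,B]$, and $\mathbb E[Y\mid X,A]=\phi(X,A)^\top\theta$. Rewards are *scaled-Bernoulli* if $Y\in\{0,B\}$.

**Allocations and regret.** A batch $I\in\mathcal I$ specifies $m$ contexts and integer action capacities. It is assumed feasible, and $\mathcal P(I)$ denotes the convex hull of its feasible assignments. For a marginal $Q\in\mathcal P(I)$, put
$$\Phi(I,Q):=\frac1m\sum_{i,a}Q_{ia}\phi(X_i,a),\qquad \Delta_\theta(I,Q):=\max_{Q'\in\mathcal P(I)}\big[\Phi(I,Q')-\Phi(I,Q)\big]^\top\theta\in[0,B].$$
The comparison dimension $p_I$ is the affine dimension of $\Phi(I,\mathcal P(I))$.

**Learners and attainable accuracy.** A learner uses the log and private randomness to choose $\widehat\pi(I)\in\mathcal P(I)$ for each batch. It fails at accuracy $\epsilon$ if $\sup_I\Delta_\theta(I,\widehat\pi(I))>\epsilon$. The lottery represented by a marginal is averaged in its value. The randomness used to *select* that marginal counts toward the failure probability.

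A *problem* consists of the features, the batch domain, and a fixed logger $\lambda$. Our lower bounds allow the learner to know $\lambda$. Accuracy $\epsilon$ is *attainable at level $\delta$* if, for some $n$,
$$\inf_{\text{learners}}\ \sup_{\theta\in\Theta,\ \text{reward laws}}\mathbb P(\text{failure at accuracy }\epsilon)\le\delta.$$
Let $\epsilon^*(\delta)$ be the infimum of the attainable accuracies.

**The identification floor.** The fiber $[\theta]_\lambda$ is the compact convex set of parameters whose conditional means agree with those of $\theta$, $\lambda$-almost surely. Define
$$v_I(\mathcal H):=\min_{Q\in\mathcal P(I)}\max_{\nu\in\mathcal H}\Delta_\nu(I,Q),\qquad F:=\sup_{\theta,I}v_I([\theta]_\lambda).$$
The floor $F$ is denoted $B\omega(0)$ in Anonymous (2027). We use its Propositions 2 and 7 in the following form.

- **(F1)** If $\mathcal H\subseteq\Theta$ is compact and $v_I(\mathcal H)>u$, then some subset of at most $p_I+1$ models has robust loss above $u$. This is an application of Helly's theorem.
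- **(F2)** Always $\epsilon^*(\delta)\le F$ for $\delta>0$. Equality holds if $\delta<1/(1+\sup_Ip_I)$.

For an integer $h\ge2$, our object of study is
$$\Gamma_h(\delta):=\sup\Big\{F/\epsilon^*(\delta):\ \text{problems with }F>0\text{ and }1+\sup_Ip_I\le h\Big\},$$
with $F/0:=\infty$. It is nondecreasing in $h$ and $\delta$. By (F2), it equals one for $\delta<1/h$.

## 4 WITNESS GEOMETRY AND RELIABLE MARGINALS

Fix a batch and models $\nu_1,\dots,\nu_k\in\Theta$. For $w\in\mathcal S_k$, define
$$\nu_w:=\sum_jw_j\nu_j,\qquad r(Q):=\big(\Delta_{\nu_j}(I,Q)\big)_{j\in[k]},\qquad J(w):=\min_{Q\in\mathcal P(I)}\langle w,r(Q)\rangle.$$

**Lemma 1** (Regret on the witness hull)**.** *For every $w$ and $Q$,*
$$\Delta_{\nu_w}(I,Q)=\langle w,r(Q)\rangle-J(w). \tag{1}$$
*Moreover, $v_I(\{\nu_1,\dots,\nu_k\})=\max_wJ(w)$.*

Thus regret at an averaged model differs from averaged regret by a quantity that the learner does not control.

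**Definition 2** (Reliable marginal)**.** A random $Q\in\mathcal P(I)$ is *$(\epsilon,\delta)$-reliable* for $\nu_1,\dots,\nu_k$ if
$$\mathbb P\{\Delta_{\nu_w}(I,Q)>\epsilon\}\le\delta\qquad\text{for every }w\in\mathcal S_k.$$

Testing the whole hull is essential. Consider $k$ actions, where model $j$ gives action $j$ reward zero and every other action reward $B$. The robust loss is $B/k$. At each of the $k$ models, however, a uniformly selected action has zero regret with probability $1-1/k$. Guarantees at the witnesses alone therefore imply no multiplicative bound once $\delta\ge1/k$.

## 5 INFORMATION LIMITS AT A FIXED CONFIDENCE LEVEL

For $0<\delta<1/2$ and $\kappa\ge1$, put
$$g(\delta,\kappa):=\min\left\{\frac{2-\delta}{1-\delta},\ \ 2-\kappa^{-\delta}+90\,\delta\log\frac1\delta\right\}.$$
This function is continuous, nondecreasing in $\kappa$, and takes values in $[1,3)$.

**Theorem 3** (Reliability controls robust loss)**.** *Let $0<\epsilon\le B$ and $0<\delta<1/2$. If an $(\epsilon,\delta)$-reliable marginal exists for $\nu_1,\dots,\nu_k$, then*
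$$v_I(\{\nu_1,\dots,\nu_k\})\le g\big(\delta,\min\{k,B/\epsilon\}\big)\,\epsilon.$$

The proof is in Appendix A.3. It uses an independent copy of the output to select a large set of compatible witnesses. It then tests the original output against empirical averages from that set, at all sample sizes.

**Theorem 4** (Identification limit)**.** *Consider any problem with $1+\sup_Ip_I\le h$, and let $0<\delta<1/2$. If $\epsilon\in(0,B]$ is attainable at level $\delta$, then*
$$F\le g\big(\delta,\min\{h,B/\epsilon\}\big)\,\epsilon.$$
*In particular, $F/g(\delta,h)\le\epsilon^*(\delta)\le F$.*

At $\delta=0.05$, for example, every problem has $\epsilon^*(\delta)\ge\frac{19}{39}F$.

**Finite-sample lower bounds.** Let $D_\lambda(\theta,\nu)$ be the Kullback–Leibler divergence between one-record laws with scaled-Bernoulli rewards. Write $\mathrm{kl}$ for the binary relative entropy.

**Corollary 5** (Large witnesses)**.** *Fix $I$, models $\theta_0,\nu_1,\dots,\nu_k\in\Theta$, $0<\epsilon\le B$, and $0<\delta<\alpha<1/2$. Suppose that*
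$$v_I(\{\nu_1,\dots,\nu_k\})>g(\alpha,k)\,\epsilon.$$
*Every learner with failure probability at most $\delta$ throughout $\operatorname{conv}\{\nu_1,\dots,\nu_k\}$, under scaled-Bernoulli rewards, satisfies*
$$n\max_jD_\lambda(\theta_0,\nu_j)\ge\mathrm{kl}(\alpha,\delta).$$

Proposition 8 of Anonymous (2027) gives $\mathrm{kl}(1/k,\delta)$ when the robust loss exceeds $\epsilon$ and $\delta<1/k$. Corollary 5 trades accuracy for a weaker dependence on $k$. If the robust loss exceeds $5\epsilon/2$, we may take $\alpha=1/3$ for every $k$. If it exceeds $(1+\eta)\epsilon$ with $0<\eta\le1$, we may take $\alpha=c_0\eta/\log(ek/\eta)$ for a small universal $c_0>0$. Indeed, $g(\alpha,k)\le1+\alpha\log k+90\alpha\log(1/\alpha)$. Any uniformly PAC learner meets the required condition on the hull.

## 6 SHARPNESS AND THE CONFIDENCE TRANSITION

The preceding bounds allow a learner to go below the floor. We now show that this happens, to the predicted extent.

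### 6.1 A LOTTERY OF RANDOM SIZE

Consider one unit and models $w\in\mathcal S_h$. For each $j\in[h]$ there is a *specialist* action and a *hedge* action. In units of $B/(h+1)$, their losses are
$$\frac{h(1+c)}{h-1}(1-w_j)\qquad\text{and}\qquad 1+chw_j,$$
respectively, where $0<c<1$. Each vertex has a zero-loss specialist. Every action has average loss $1+c$ over the vertices, so the robust loss is at least $1+c$.

The learner draws a size $s$ with probability proportional to $1/s$. It then samples $s$ hedges independently and returns their empirical distribution. Write $\mathsf H_N:=\sum_{s=1}^N1/s$.

**Theorem 6** (Learning below the floor)**.** *Let $h\ge3$, $1/h\le\delta<1/2$, $N:=\lfloor\delta h\rfloor$, and*
$$c:=\max\big\{1/h,\ 1-e^{-\delta(\mathsf H_N-1)}\big\}.$$
*There is a problem with one unit, $2h$ actions, and $p_I\le h-1$ for which*
$$F=(1+c)\frac{B}{h+1}.$$
*A learner that ignores the logs attains accuracy $B/(h+1)$ with failure probability at most $\delta$ at every $\theta\in\Theta$.*

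On one fiber of this instance the logs are deterministic. Any learner without private randomness, including the MRA rule of Anonymous (2027), therefore fails with probability one at some model whenever $\epsilon<F$.

For fixed $\delta$, we have $c\to1$ as $h\to\infty$. Hence no accuracy factor below two can give a version of Corollary 5 that is independent of $k$. The small floor is also necessary: Theorem 4 shows that, for small $\delta$, a ratio near two requires both $\log h$ and $\log(B/\epsilon)$ to be large compared with $1/\delta$.

### 6.2 THE WORST-CASE RATIO

**Theorem 7** (Confidence transition)**.** *For every $h\ge2$ and $0<\delta<1/2$,*
$$-5\,\delta\log\frac1\delta\ \le\ \Gamma_h(\delta)-\big(2-h^{-\delta}\big)\ \le\ 90\,\delta\log\frac1\delta. \tag{2}$$
*In addition:*

1. *$\Gamma_h(\delta)=1$ if and only if $\delta<1/h$.*
2. *For fixed $0<\delta<1/2$, we have $2\le\lim_{h\to\infty}\Gamma_h(\delta)\le(2-\delta)/(1-\delta)$.*
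3. *For $1/2\le\delta<1$, we have $\Gamma_h(\delta)=\infty$.*

Thus $\Gamma_h(x/\log h)\to2-e^{-x}$ for every fixed $x>0$. Exact equality with the floor can fail as soon as $\delta=1/h$. Equality within a fixed factor $1+\eta$, with $0<\eta<1$, holds for all problems up to the much larger level
$$\delta=(1+o(1))\,\frac{\log\frac1{1-\eta}}{\log h}\qquad(h\to\infty),$$
and this level cannot be improved.

## 7 CONCLUSION

The identification floor describes what a single lottery can guarantee. A PAC learner may also randomize over lotteries, and the worst-case gain from doing so is $2-h^{-\delta}$ up to an error that vanishes uniformly with $\delta$. Convexity of the reward model keeps this gain bounded in every dimension when $\delta<1/2$.

Two finer questions remain. We have not determined the exact limit of $\Gamma_h(\delta)$ at fixed $\delta$ within the interval in Theorem 7. The error in (2) also leaves the leading constant of $\Gamma_h(\delta)-1$ open when $h$ is polynomial in $1/\delta$.

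# APPENDIX

## A DEFERRED PROOFS

### A.1 PROOF OF LEMMA 1

*Proof.* Let $V^*_\nu:=\max_Q\Phi(I,Q)^\top\nu$. By linearity,
$$\langle w,r(Q)\rangle=\sum_jw_jV^*_{\nu_j}-\Phi(I,Q)^\top\nu_w.$$
Minimizing over $Q$ gives $J(w)=\sum_jw_jV^*_{\nu_j}-V^*_{\nu_w}$, and subtraction proves (1). The second claim is the minimax theorem for $\langle w,r(Q)\rangle$, which is affine in each argument on $\mathcal S_k\times\mathcal P(I)$. □

### A.2 RANDOM-WALK FACTS

**Lemma 8** (Classical identities and inequalities)**.** *Let $\xi_1,\xi_2,\dots$ be bounded iid variables, with partial sums $S_n$ and $S_0=0$.*

*(a) Let $0<z<1$, and let $T$ be independent of the walk with $\mathbb P(T\ge n)=z^n$ for $n\ge0$. Then*
$$\mathbb P\Big\{\max_{0\le n\le T}S_n=0\Big\}=\exp\Big(-\sum_{n\ge1}\frac{z^n}{n}\mathbb P\{S_n>0\}\Big).$$
*The identity also holds with $z=1$ and $T=\infty$.*

*(b) For every $t$, we have $\mathbb E\max_{n\le t}|S_n-n\mathbb E\xi_1|\le2\sqrt{t\,\mathbb E\xi_1^2}$.*

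*(c) If $\xi_1\ge0$, then $\mathbb P\{S_n>n\text{ for some }n\ge1\}\le\mathbb E\xi_1$.*

Part (a) is Sparre Andersen's formula for the generating function of the first strict ascending ladder epoch (Feller, 1971, Section XII.7, Theorem 1). Its last assertion follows by letting $z\uparrow1$. Part (b) follows from Doob's $L^2$ inequality. Part (c) is Doob's maximal inequality for the reversed martingale $S_n/n$.

### A.3 PROOF OF THEOREM 3

**Theorem 3** (restated)**.** *For $0<\epsilon\le B$ and $0<\delta<1/2$, existence of an $(\epsilon,\delta)$-reliable marginal implies $v\le g(\delta,\kappa)\epsilon$, where $v:=v_I(\{\nu_1,\dots,\nu_k\})$ and $\kappa:=\min\{k,B/\epsilon\}$.*

*Proof.* Rescale rewards so that $\epsilon=1$. Let $\mu$ maximize $J$. By Lemma 1, every feasible marginal satisfies $\langle\mu,r(Q)\rangle\ge v$, and reliability means that
$$\mathbb P\{\langle w,r(Q)\rangle>J(w)+1\}\le\delta\qquad(w\in\mathcal S_k). \tag{3}$$

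*The dimension-free bound.* The expected $\mu$-mass of $\{j:r_j(Q)\le1\}$ is at least $1-\delta$. Choose a realization $Q_0$ for which this mass is at least $1-\delta$, and let $\mu_1$ be $\mu$ conditioned on that set. Then
$$\mu=(1-\delta)\mu_1+\delta\mu_2\qquad\text{for some }\mu_2\in\mathcal S_k.$$
Using $Q_0$ in the definition of $J$ gives $J(\mu_1)\le1$. Also $J(\mu_2)\le v$.

Since $2\delta<1$, some realization $Q_1$ avoids the event in (3) at both $\mu_1$ and $\mu_2$. Therefore
$$v\le\langle\mu,r(Q_1)\rangle\le2(1-\delta)+\delta(v+1).$$
It follows that $v\le(2-\delta)/(1-\delta)<3$.

*Bounding the regret vector.* Apply (3) at $w^\circ:=(\mu+\mathbf 1/k)/2$. Since $J(w^\circ)<3$, the event $\{\langle w^\circ,r(Q)\rangle\le4\}$ has probability at least $1-\delta$. Replace the law of $Q$ by its conditional law on this event. Then (3) holds with $\delta$ replaced by
$$\alpha:=\frac{\delta}{1-\delta}<1.$$
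Writing $r:=r(Q)$, we now have almost surely
$$v\le\langle\mu,r\rangle\le8,\qquad 0\le r_j\le8\kappa\quad(j\in[k]). \tag{4}$$
The last inequality combines $r_j\le8k$ with the rescaled reward bound.

*A compatible random set.* Let $Q'$ be an independent copy of $Q$. Each index belongs to $\{j:r_j(Q')\le1\}$ with probability at least $1-\alpha$. Delete indices from this set at random to obtain a set $G$, independent of $Q$, with
$$\mathbb P\{j\in G\}=1-\alpha\qquad(j\in[k]).$$
Every $w\in\mathcal S_k$ supported on $G$ has $J(w)\le\langle w,r(Q')\rangle\le1$.

Now let $u\ge0$ be a random vector supported on $G$, with $(G,u)$ independent of $Q$. Conditioning on $(G,u)$ and applying (3) at $u/\|u\|_1$ gives
$$\mathbb P\Big\{\sum_ju_j(r_j-2)>0\Big\}\le\alpha. \tag{5}$$
The event is empty when $u=0$.

*The random walk.* Draw $j_1,j_2,\dots$ iid from $\mu$, independently of $\mathcal F:=\sigma(Q,G)$. Define
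$$\xi_i:=(r_{j_i}-2)\mathbf 1\{j_i\in G\},\qquad S_n:=\sum_{i\le n}\xi_i.$$
Given $\mathcal F$, the increments are iid. Applying (5) to the counts of the sampled indices in $G$ shows that
$$\mathbb P\{S_n>0\}\le\alpha\qquad(n\ge1). \tag{6}$$

The conditional drift is $a:=\sum_{j\in G}\mu_j(r_j-2)$. Independence of $G$ and $Q$ gives $\mathbb Ea=(1-\alpha)(\mathbb E\langle\mu,r\rangle-2)$. Equation (5) with $u=\mu\mathbf 1_G$ gives $\mathbb P\{a>0\}\le\alpha$, and (4) gives $a\le8$. Hence
$$\mathbb Ea\ge(1-\alpha)(v-2),\qquad \mathbb Ea^+\le8\alpha,\qquad \mathbb E[\xi_1^2\mid\mathcal F]\le\sum_j\mu_j(r_j^2+4)\le68\kappa. \tag{7}$$
Put $b:=\mu\{j\in G:r_j\le1\}\in[0,1]$. Each index counted by $b$ gives an increment at most $-1$. Together with reliability at the individual witnesses, this yields
$$\mathbb E[\xi_1^-\mid\mathcal F]\ge b,\qquad \mathbb E(1-b)\le2\alpha. \tag{8}$$

*Probability of staying nonpositive.* Set $\tau:=\kappa/\alpha^2$ and $z:=\tau/(1+\tau)$. Take an independent geometric time $T$ as in Lemma 8, so that $\mathbb ET=\tau$. Define
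$$M:=\max_{0\le n\le T}S_n,\qquad q:=\mathbb P\{M=0\mid\mathcal F\}.$$
Apply Lemma 8(a) conditionally on $\mathcal F$. Jensen's inequality and (6) then give
$$\mathbb Eq\ge\exp\Big(-\alpha\sum_{n\ge1}\frac{z^n}{n}\Big)=(1+\tau)^{-\alpha}. \tag{9}$$

*Converting this probability to drift.* Given $\mathcal F$, the maximum obeys Lindley's recursion. With probability $1-z$ it is zero. Otherwise it has the law of $(\xi_1+M')^+$, where $M'$ is a conditionally independent copy of $M$. Using $x^+=x+x^-$ and $1/z-1=1/\tau$, we obtain
$$\frac{\mathbb E[M\mid\mathcal F]}{\tau}=a+\mathbb E[(\xi_1+M')^-\mid\mathcal F]\ge a+bq\ge a+q-(1-b).$$
The first inequality retains only the event $\{M'=0\}$. Taking expectations and using (7)–(9) gives
$$\frac{\mathbb EM}{\tau}\ge(1-\alpha)(v-2)+(1+\tau)^{-\alpha}-2\alpha. \tag{10}$$

On the other hand, $M\le a^+T+\max_{n\le T}|S_n-na|$. Lemma 8(b), (7), and $\mathbb E\sqrt T\le\sqrt\tau$ imply
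$$\frac{\mathbb EM}{\tau}\le8\alpha+2\sqrt{68\kappa/\tau}\le25\alpha.$$
Combining this with (10) and $v-2\le1$ yields
$$v\le2-(1+\kappa/\alpha^2)^{-\alpha}+28\alpha. \tag{11}$$

*Simplifying the bound.* Since $1+\kappa/\alpha^2\le2\kappa/\alpha^2$,
$$(1+\kappa/\alpha^2)^{-\alpha}\ge\kappa^{-\alpha}-\alpha\log(2/\alpha^2).$$
Moreover, $\alpha-\delta=\alpha\delta$, so
$$\kappa^{-\delta}-\kappa^{-\alpha}\le\alpha\delta\,\kappa^{-\delta}\log\kappa\le\alpha/e.$$
Substituting in (11) gives
$$v\le2-\kappa^{-\delta}+29\alpha+\alpha\log(2/\alpha^2).$$
Finally, $\delta\le\alpha\le2\delta$ and $\log(1/\delta)\ge\log2$. The last two terms are therefore at most $(58/\log2+6)\,\delta\log(1/\delta)\le90\,\delta\log(1/\delta)$. □

### A.4 PROOF OF THEOREM 4

*Proof.* Assume $F>0$, and fix $0<u<F$ and $\delta'\in(\delta,1/2)$. Some batch and fiber have robust loss above $u$. By (F1), that fiber contains $k\le h$ models whose robust loss is also above $u$. Their convex hull lies in the fiber.

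Attainability supplies a learner with failure probability at most $\delta'$ at every model. With scaled-Bernoulli rewards, all models in the hull generate the same law of the log. The learner's output on the chosen batch thus has one common law, which is $(\epsilon,\delta')$-reliable. Theorem 3 gives
$$u<g\big(\delta',\min\{h,B/\epsilon\}\big)\,\epsilon.$$
Let $u\uparrow F$ and $\delta'\downarrow\delta$ to obtain the first claim.

If $\epsilon^*(\delta)<B$, letting $\epsilon\downarrow\epsilon^*(\delta)$ gives $F\le g(\delta,h)\epsilon^*(\delta)$. Otherwise this inequality follows from $F\le B$ and $g\ge1$. The remaining inequality is (F2). □

### A.5 PROOF OF COROLLARY 5

*Proof.* Run the learner on scaled-Bernoulli logs from $\theta_0$, and let $Q$ be its output on $I$. By Theorem 3, $Q$ is not $(\epsilon,\alpha)$-reliable. Hence, for some $w$, the event $E:=\{\Delta_{\nu_w}(I,Q)>\epsilon\}$ has probability greater than $\alpha$ under $\theta_0$. Its probability under $\nu_w$ is at most $\delta$. Data processing gives
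$$nD_\lambda(\theta_0,\nu_w)\ge\mathrm{kl}(\alpha,\delta).$$
The one-record law is affine in the parameter. Convexity of relative entropy therefore gives $D_\lambda(\theta_0,\nu_w)\le\max_jD_\lambda(\theta_0,\nu_j)$. □

## B CONSTRUCTION AND PROOFS OF SHARPNESS

### B.1 SPECIALISTS AND HEDGES

**Definition 9** (Specialist–hedge problem)**.** Fix $h\ge3$ and $0<c<1$, and put $L:=h(1+c)/(h-1)\in(1,3)$. The only batch has one unit and $2h$ unit-capacity actions, with loss vectors
$$\ell_j^{\mathrm{sp}}:=L(\mathbf 1-e_j),\qquad \ell_j^{\mathrm{hd}}:=\mathbf 1+ch\,e_j\qquad(j\in[h]).$$
An action with loss vector $\ell$ has feature $\mathbf 1-\ell/(h+1)\in[0,1]^h$. Outside the batch, add context–action pairs with features $e_1,\dots,e_h$ and $\mathbf 1$. The logger always selects the pair with feature $\mathbf 1$.

The added pairs force
$$\Theta=\{\theta\ge0:\mathbf 1^\top\theta\le B\},$$
and the deployment features impose no further constraint. Every loss vector has coordinate sum $h(1+c)$, so $p_I\le h-1$.

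Write $\epsilon_h:=B/(h+1)$. If a marginal $Q$ has mean loss vector $\bar\ell$, then for $w\in\mathcal S_h$,
$$\Delta_{Bw}(I,Q)=\epsilon_h\Big(\langle\bar\ell,w\rangle-\min_\ell\langle\ell,w\rangle\Big), \tag{12}$$
where the minimum is over the $2h$ actions. Regret is positively homogeneous in the parameter, so upper bounds need only be checked at these models.

The models $Be_1,\dots,Be_h$ lie in one fiber, on which every logged reward equals $B$. Each has a zero-loss specialist. Their average regret under any marginal is therefore $(1+c)\epsilon_h$. The uniform mixture of specialists has $\bar\ell=(1+c)\mathbf 1$, so its regret never exceeds this value. Consequently,
$$F=(1+c)\epsilon_h. \tag{13}$$

**Lemma 10** (Harmonic sampling)**.** *Draw $s\in[N]$ with probability $1/(s\mathsf H_N)$. Independently, draw $i_1,i_2,\dots$ iid uniformly from $[h]$. For $w\in\mathcal S_h$, define*
$$X_w:=\frac{ch}{s}\sum_{t=1}^sw_{i_t}.$$
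*Then, for every $w\in\mathcal S_h$ and $j\in[h]$,*
$$\mathbb P\{X_w>1\}\le\frac{-\log(1-c)}{\mathsf H_N},\qquad \mathbb P\{j\in\{i_1,\dots,i_s\}\}\le\frac{N}{h\mathsf H_N}.$$

*Proof.* The variables $\zeta_t:=chw_{i_t}$ are iid and nonnegative, with mean $c$. By Lemma 8(c), the walk with increments $\zeta_t-1$ stays nonpositive forever with probability at least $1-c$. Lemma 8(a) at $z=1$ gives
$$\sum_{n\ge1}\frac1n\,\mathbb P\Big\{\sum_{t\le n}\zeta_t>n\Big\}\le-\log(1-c).$$
Keeping the terms $n\le N$ and dividing by $\mathsf H_N$ proves the first claim. The second follows from a union bound and $\mathbb Es=N/\mathsf H_N$. □

### B.2 PROOF OF THEOREM 6

**Theorem 6** (restated)**.** *For $h\ge3$, $1/h\le\delta<1/2$, and the stated $N$ and $c$, the specialist–hedge problem has floor $(1+c)\epsilon_h$. Accuracy $\epsilon_h$ is attainable at level $\delta$ without data.*

*Proof.* The floor is (13). Fix $w\in\mathcal S_h$, and let $j$ index a largest coordinate. Every hedge has loss at least one, and the best specialist has loss $L(1-w_j)$. The empirical distribution of hedges $i_1,\dots,i_s$ has loss $1+X_w$. By (12), it can fail at accuracy $\epsilon_h$ only if
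$$X_w>\min\{1,\ L(1-w_j)\}. \tag{14}$$

*The case $c=1/h$.* Return a single uniformly selected hedge $i$, so that $X_w=w_i$. If $i\ne j$, then $w_i\le1-w_j$, and (14) is impossible. The failure probability is at most $1/h\le\delta$.

*The case $c=1-e^{-\delta(\mathsf H_N-1)}$.* Use the sampling rule of Lemma 10. If $L(1-w_j)\ge1$, the failure probability is at most $-\log(1-c)/\mathsf H_N\le\delta$.

Otherwise write $w=w_je_j+(1-w_j)w'$ with $w'\in\mathcal S_h$. When $j$ is not sampled, $X_w=(1-w_j)X_{w'}$. Condition (14) then requires $X_{w'}>L>1$. By Lemma 10 and $N\le\delta h$, the failure probability is at most
$$\frac{N/h-\log(1-c)}{\mathsf H_N}\le\frac{\delta+\delta(\mathsf H_N-1)}{\mathsf H_N}=\delta.$$
In both cases the learner does not depend on $w$. Homogeneity extends the guarantee to all of $\Theta$. □

### B.3 PROOF OF THEOREM 7

*Proof.* *The bounds in (2).* The upper bound follows from Theorem 4. For the lower bound, first suppose $\delta<1/h$. Then $\Gamma_h(\delta)=1$, and
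$$1-h^{-\delta}\le\delta\log h\le\delta\log(1/\delta).$$

Now suppose $1/h\le\delta<1/2$, which forces $h\ge3$. Since $\mathsf H_N\ge\log(N+1)\ge\log(\delta h)$, Theorem 6 gives
$$\Gamma_h(\delta)\ge2-e^{-\delta(\mathsf H_N-1)}\ge2-h^{-\delta}e^{y},\qquad y:=\delta\log(e/\delta)\le1.$$
The claim follows from $e^y-1\le2y\le5\delta\log(1/\delta)$.

*Parts 1 and 2.* Equality for $\delta<1/h$ is (F2). For $1/h\le\delta<1/2$, Theorem 6 gives $\Gamma_h(\delta)\ge1+1/h$. For fixed $\delta$, its parameter $c$ tends to one as $h\to\infty$. The limit of $\Gamma_h(\delta)$ exists by monotonicity, and Theorem 4 bounds it by $(2-\delta)/(1-\delta)$.

*Part 3.* Take one unit with two actions whose features are $e_1,e_2\in\mathbb R^2$. Let the logger observe only an additional pair with feature $\mathbf 1$. Then $p_I=1$. The models $Be_1$ and $Be_2$ share a fiber, so $F\ge B/2$. A learner that selects an action by a fair coin has zero regret with probability at least $1/2$ at every model. Hence $\epsilon^*(\delta)=0$ for $\delta\ge1/2$, and $\Gamma_h(\delta)=\infty$. □
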